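# SENSITIVE DISCOUNT OPTIMALITY IN STOCHASTIC GAMES WITH CONSTANT GAIN: THE SECOND TERM IN THE MERTENS–NEYMAN THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study finite two-person zero-sum stochastic games in which a player must choose his strategy without knowing how future rewards will be discounted. Sections 2–4 treat games whose long-run average value, or *gain*, is the same in every state. Section 5 extends the results to a larger class, and one of them to all finite games.

Let $V_\rho$ be the value of the total discounted reward at interest rate $\rho>0$, and let $G_\rho(\sigma)$ be the amount guaranteed by a strategy $\sigma$ of the maximizer. Following Veinott's criteria [19] for one player, call $\sigma$ *$n$ discount $\epsilon$-optimal* if, in every initial state,

$$\liminf_{\rho\to0+}\rho^{-n}[G_\rho(\sigma)-V_\rho]\ge-\epsilon. \tag{1}$$

With one player [3], [19], or with perfect information [11], a single stationary strategy satisfies (1) for all $n$ with $\epsilon=0$; see [5], [9] for recent work on these cases. For simultaneous moves, the theorem of Mertens and Neyman [12] gives (1) for $n=-1$ and every $\epsilon>0$. It thus allows a loss of $\epsilon/\rho$. On the other hand, by Bewley and Kohlberg [1],

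$$V_\rho=g\rho^{-1}+c\rho^{-\gamma}+o(\rho^{-\gamma}), \tag{2}$$

where $g$ is the gain and either $\gamma=0$, or $0<\gamma<1$ and $c\ne0$. We ask how much of the second term can be guaranteed by one strategy.

In Section 2 we consider the value of $\sum w_tr_t$, where $r_t$ is the reward at stage $t$ and the weights $w_t$ are nonincreasing. For constant gain and $\gamma>0$ we show that its second term is $c\,(\gamma^{-1}\sum w_t^{1/\gamma})^\gamma$. Expansions for finite horizons are due to Bewley and Kohlberg [2], and the first term for general weights is discussed by Ziliotto [20]. The nonlinearity of the second term in $w$ is the source of our negative results.

In Section 3 we show, for constant gain and $\gamma=0$, that both players have $0$ discount $\epsilon$-optimal strategies for every $\epsilon>0$. So the loss $\epsilon/\rho$ can be reduced to $\epsilon$. This case includes all irreducible games. The strategies use only the past states, and they serve at once for all slowly decreasing convex weights. The closest earlier work is that of Thuijsman and Vrieze [16], [17]. They showed that memory can be needed at this level, and they outlined a proof that the Cesàro total reward has a value when the gain is zero and both players have stationary average optimal strategies. Sensitive criteria for ergodic games are also studied in [13], [14].

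Section 4 treats constant gain and $\gamma>0$, for which we know of no earlier determination of the second term of the guarantee. Here the answer is different. The best coefficient that a player can guarantee, uniformly over slowly decreasing convex weights, is that of the game in which *his opponent may stop play at any time*. Consequently the maximizer has $-\gamma$ discount $\epsilon$-optimal strategies for all $\epsilon>0$ if and only if $c\le0$. The same criterion holds for an unknown finite horizon. Thus a player need not know the interest rate to defend against a second term that is nowhere in his favor, but he must know it to collect a favorable one.

In Section 5 we extend these results to *separated* games, which include all games with additive transitions. We also show that in every finite game with $\gamma>0$, some player loses an amount of order $\rho^{-\gamma}$ at arbitrarily small rates. We do not settle which nonseparated games with $\gamma=0$ admit $0$ discount $\epsilon$-optimal strategies.

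Our strategies borrow from [12] the device of playing optimally for a fictitious interest rate determined by a running account. The accounts used here are different. They can be read as mirror descent rules [6] for learning the rate.

**2. The value of a weighted game.**

*Preliminaries.* At each stage $t=1,2,\dots$ the game is in one of finitely many states $s_t$. Players I and II simultaneously choose actions $i_t,j_t$ from finite sets. Then II pays I the reward $r_t=r(s_t,i_t,j_t)$, and the next state is drawn from the probability vector $P(s_t,i_t,j_t)$. Strategies may randomize and may use all past states and actions. By Kuhn's theorem we may also let a player remember his own private lotteries.

Vectors are indexed by states and $\|\cdot\|$ is the maximum norm. Inequalities and limits are componentwise, and scalars are identified with constant vectors. The letter $C$ denotes constants that may change from line to line. For $\omega\ge0$ let

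$$\mathfrak R_\omega u=\operatorname{val}[\omega r+Pu]$$

be the vector of values of the indicated matrix games. This operator is monotone, nonexpansive, and commutes with the addition of constants.

An *evaluation* is a nonzero, nonnegative, nonincreasing sequence $w$ with $|w|\equiv\sum w_t<\infty$. It is *convex* if $w_t-w_{t+1}$ is nonincreasing. Put

$$V(w,\sigma,\tau)=E_{\sigma\tau}\sum_t w_tr_t,\qquad G(w,\sigma)=\inf_\tau V(w,\sigma,\tau).$$

Note that $G(\cdot,\sigma)$ is superadditive. By backward induction the game with evaluation $w$ has the value $V(w)=\lim_N\mathfrak R_{w_1}\cdots\mathfrak R_{w_N}0$, and both players have optimal Markov strategies.

The *discount evaluation* $w_t=\beta^t$, where $\beta=(1+\rho)^{-1}$, is convex and defines $V_\rho$ and $G_\rho$. Shapley's equation [15] reads

$$\mathfrak R_1V_\rho=(1+\rho)V_\rho. \tag{3}$$

We write $V^N$ and $G^N$ when $w_t=1$ for $t\le N$ and $w_t=0$ thereafter.

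We use two published theorems.

(BK) [1] For some integer $M\ge1$, $\rho V_\rho$ is a convergent power series in $\rho^{1/M}$ for small $\rho>0$. This gives (2) and permits termwise differentiation.

(MN) [12] For each $\eta>0$ there are $\sigma$ and $C$ with $G^N(\sigma)\ge N(g-\eta)-C$ for all $N$, and symmetrically for II. Summation by parts then gives $G(w,\sigma)\ge|w|(g-\eta)-Cw_1$ for every evaluation.

With $\gamma$ as in (2), define

$$Z(w)=w_1\quad\text{if }\gamma=0,\qquad Z(w)=\Big(p\sum_t w_t^p\Big)^{1/p},\ \ p\equiv1/\gamma,\quad\text{if }\gamma>0.$$

For the discount evaluation $Z(w)\sim\rho^{-\gamma}$. The *lower coefficient* of the game is

$$\underline c=\sup_\sigma\ \liminf_w\ \frac{G(w,\sigma)-|w|g}{Z(w)}, \tag{4}$$

where $w$ runs over convex evaluations and $w_2/w_1\to1$. The *upper coefficient* $\overline c$ is defined symmetrically for II, so that $\underline c\le c\le\overline c$. When $\gamma>0$, we have $Z(w)/w_1\to\infty$ in this limit.

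A constant gain can be subtracted from every reward. *From here through Section 4 we therefore assume $g=0$.*

*The second term.* In the rest of this section suppose that $0<\gamma<1$ and $\rho^\gamma V_\rho\to c$. For later use we allow $c=0$ here. Reparametrize by $m=\rho^{-\gamma}$. By (BK) there are $0<\delta<1$ and $m_0\ge1$ such that, for $m\ge m_0$,

$$V_{m^{-p}}=mc+e_m,\qquad\|e_m\|\le Cm^{1-\delta},\qquad\|\partial e_m/\partial m\|\le Cm^{-\delta}. \tag{5}$$

Dividing (3) by $m$ and letting $m\to\infty$ gives

$$\mathfrak R_0(zc)=zc,\qquad z\ge0. \tag{6}$$

LEMMA 1. *Let $w_1\ge\dots\ge w_N>0$, $z\ge0$, and $Z_t=(z^p+p\sum_{l=t}^Nw_l^p)^\gamma$. Then*

$$\|\mathfrak R_{w_1}\cdots\mathfrak R_{w_N}(zc)-Z_1c\|\le CZ_1^{1-\delta}w_1^\delta,$$

*where $C$ does not depend on $N$, $w$ or $z$.*

PROOF. Replacing $z$ by $\max(z,m_0w_1)$ changes $z$ and $Z_1$ by at most $m_0w_1$. Since $w_1\le Z_1$, we may thus assume $z\ge m_0w_1$.

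Put $w_0=w_1$ and $\Phi(Z,\omega)=\omega e_{Z/\omega}$. For $0\le t\le N$ let $m_t=Z_{t+1}/w_t\ge m_0$ and

$$F_t=w_tV_{m_t^{-p}}=Z_{t+1}c+\Phi(Z_{t+1},w_t).$$

By (3), $\mathfrak R_{w_t}F_t=(1+m_t^{-p})F_t$. Hence, for $t\ge1$,

$$\begin{aligned}\mathfrak R_{w_t}F_t-F_{t-1}={}&[(1+m_t^{-p})Z_{t+1}-Z_t]\,c+m_t^{-p}\Phi(Z_{t+1},w_t)\\&+[\Phi(Z_{t+1},w_t)-\Phi(Z_t,w_{t-1})].\end{aligned}$$

Since $Z_t=Z_{t+1}(1+pm_t^{-p})^{1/p}$, each of the first two terms has norm at most

$$CZ_{t+1}m_t^{-p-\delta}\le C(Z_t-Z_{t+1})Z_t^{-\delta}w_1^\delta.$$

These bounds sum to at most $CZ_1^{1-\delta}w_1^\delta$.

On the rectangle $z\le Z\le Z_1$, $0<\omega\le w_1$, (5) gives

$$\|\partial\Phi/\partial Z\|\le Cw_1^\delta Z^{-\delta},\qquad\|\partial\Phi/\partial\omega\|\le CZ_1^{1-\delta}\omega^{\delta-1}.$$

Both $Z_t$ and $w_t$ are monotone, so the norms of the third terms also sum to at most $CZ_1^{1-\delta}w_1^\delta$. The same bound holds for $\|F_N-zc\|$ and $\|F_0-Z_1c\|$. Nonexpansiveness completes the proof.

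Taking $z=0$ and letting $N$ increase through the support of $w$ yields the following.

THEOREM 1. *If $\rho^\gamma V_\rho\to c$ with $0<\gamma<1$, then for every evaluation*

$$\|V(w)-Z(w)c\|\le CZ(w)^{1-\delta}w_1^\delta.$$

*In particular $\|V(w)\|\le CZ(w)$, and $V^N=(N/\gamma)^\gamma c+o(N^\gamma)$.*

*Evaluations on different time scales.* We next exploit the fact that $Z$ is a multiple of the $\ell^p$ norm with $p>1$.

LEMMA 2. *Let $n\ge1$ and $\zeta>0$. There are multiples $v^1,\dots,v^n$ of discount evaluations with rates less than $\zeta$, and consecutive finite intervals of stages $I_1,\dots,I_n$ beginning at stage 1, such that*

$$Z(v^l)=1,\qquad v_1^l\le\zeta,\qquad\sum_{t\notin I_l}v_t^l\le\zeta.$$

*For $0\le a_l\le1$ they satisfy*

$$\Big|Z\Big(\sum a_lv^l\Big)-\Big(\sum a_l^p\Big)^\gamma\Big|\le Cn\zeta. \tag{7}$$

*The same is true with finite horizons exceeding $1/\zeta$ in place of discount evaluations.*

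PROOF. When a discount evaluation is scaled so that $Z=1$, its first weight tends to zero with $\rho$. Having chosen $I_1,\dots,I_{l-1}$, take the rate so small that $v_1^l\le\zeta$ and $v^l$ has mass at most $\zeta/2$ on those intervals. Then take $I_l$ so long that the mass beyond it is at most $\zeta/2$. Restricting each $v^l$ to $I_l$ moves it by at most $C\zeta$ in the norm $Z$ and makes the supports disjoint. This gives (7). Finite horizons are treated in the same way.

COROLLARY 1. *Under the hypothesis of Theorem 1, every strategy $\sigma$ satisfies*

$$\liminf_{\rho\to0+}\rho^\gamma G_\rho(\sigma)\le0,\qquad\liminf_{N\to\infty}N^{-\gamma}G^N(\sigma)\le0.$$

PROOF. If either assertion fails in state $s$, there is an $\eta>0$ with $G(v^l,\sigma)(s)\ge\eta$ for all $l$ whenever $\zeta$ is small. Then

$$n\eta\le G\Big(\sum v^l,\sigma\Big)(s)\le V\Big(\sum v^l\Big)(s)\le C(n^\gamma+n\zeta).$$

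Letting $\zeta\to0$ and then $n\to\infty$ gives a contradiction.

**3. Discount optimality: bounded second term.** In this section $g=0$ and $\gamma=0$, so that $V_\rho\to c$. This happens exactly when the optimality equation $\mathfrak R_1h=h$ has a solution. Indeed $c$ is then a solution by (3), and conversely any solution satisfies $h-\|h\|\le V_\rho\le h+\|h\|$. Irreducible games, with the gain subtracted, are of this kind [10].

THEOREM 2. *Suppose $g=0$ and $\gamma=0$. For every $\epsilon>0$ there are a constant $C$ and a strategy $\sigma$, depending only on the present and past states, such that*

$$G(w,\sigma)\ge(c-\epsilon)w_1-C(w_1-w_2) \tag{8}$$

*for every convex evaluation $w$. The symmetric statement holds for II. Hence $\underline c=\overline c=c$.*

PROOF. We prove (8) with $3\epsilon$ in place of $\epsilon$. By (BK), $\|dV_\lambda/d\lambda\|\le C\lambda^{\delta-1}$ for small $\lambda$ and some $0<\delta<1$. Fix $q$ with $1<q<(1-\delta)^{-1}$ and let $\Lambda(D)=D^{-q}$. As $D\to\infty$, the derivative of $V_{\Lambda(D)}$ is $O(D^{-q\delta-1})=o(\Lambda(D))$, and also $\Lambda'(D)=o(\Lambda(D))$.

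Put $B=\|c\|+\epsilon$. Choose $D_1>B$ so large that $\int_{D_1}^\infty\Lambda\le\epsilon$ and, whenever $D\ge D_1$ and $|D'-D|\le B$,

$$\|V_{\Lambda(D)}-c\|\le\frac\epsilon3,\qquad\|V_{\Lambda(D')}-V_{\Lambda(D)}\|\le\frac\epsilon3\Lambda(D),\qquad B|\Lambda(D')-\Lambda(D)|\le\frac\epsilon3\Lambda(D). \tag{9}$$

Define

$$b_t=c(s_t)-\epsilon,\qquad D_{t+1}=\max(D_1,D_t-b_t),\qquad\lambda_t=\Lambda(D_t).$$

At stage $t$ the strategy $\sigma$ plays a mixed action that is optimal in (3) for $\rho=\lambda_t$. Fix $\tau$ and the initial state $s$. By (3) and the first two inequalities in (9),

$$E[r_t+V_{\lambda_{t+1}}(s_{t+1})-V_{\lambda_t}(s_t)]\ge E[\lambda_t(b_t+\epsilon/3)]. \tag{10}$$

For $0\le\mu\le\lambda_1$ let $\psi(D)=\int_D^\infty\Lambda+\mu(D-D_1)$. This function is nonincreasing for $D\le D_1$ and nonnegative for $D\ge D_1$, and $\psi(D_1)\le\epsilon$. By the last inequality in (9),

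$$\psi(D_{t+1})\le\psi(D_t-b_t)\le\psi(D_t)+(\lambda_t-\mu)b_t+\epsilon\lambda_t/3.$$

So the right side of (10) is at least $E[\psi(D_{t+1})-\psi(D_t)+\mu b_t]$.

Put $R_N=E\sum_{t\le N}r_t$ and $H_N=E\sum_{t\le N}b_t$. Sum (10) over $t\le N$, use $Ec(s_{N+1})=H_{N+1}-H_N+\epsilon$, and take the better of $\mu=0$ and $\mu=\lambda_1$. This gives

$$R_N\ge c(s)-3\epsilon-(H_{N+1}-H_N)+\lambda_1\max(H_N,0). \tag{11}$$

Let $n=\lceil1/\lambda_1\rceil$. Since $H_0=0$ and the increments of $H$ are bounded by $B$,

$$H_{T+1}\le nB+\lambda_1\sum_{N=1}^T\max(H_N,0),\qquad T\ge1.$$

This is immediate for $T<n$. For $T\ge n$ it follows by comparing $H_{T+1}$ with the average of its $n$ predecessors. Summing (11) now yields

$$\sum_{N=1}^TR_N\ge T(c(s)-3\epsilon)-(n+1)B. \tag{12}$$

Finally, let $w$ be convex and put $a_T=w_T-2w_{T+1}+w_{T+2}\ge0$. Then $w_t=\sum_{T\ge t}(T-t+1)a_T$ and $\sum a_T=w_1-w_2$. Multiplying (12) by $a_T$ and summing completes the proof.

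COROLLARY 2. *If $g=0$ and $\gamma=0$, both players have $0$ discount $\epsilon$-optimal strategies for every $\epsilon>0$.*

REMARK. Inequality (12) is the form for games of the averaging criterion of Veinott [18] and Denardo and Miller [7]. It contains the existence of the total reward value outlined in [17].

The next example shows that neither the $\epsilon$ nor the memory can be dispensed with, and that no order $n>0$ is attainable in general.

EXAMPLE 1. The states are $0,1,-1$. In state $0$ the players choose $i,j\in\{1,-1\}$, the reward is $ij+j$, and the next state is $j$. In state $j=\pm1$ the reward is $-j$ and the next state is $0$. Thus the players match pennies, and II's coin also decides the direction of a one-period loan. Starting from state $0$, the discounted payoff is

$$\sum_{k\ge0}\beta^{2k+1}E[\,j_{2k+1}(i_{2k+1}+1-\beta)].$$

Hence $V_\rho(0)=0$, $g=0$ and $\gamma=0$.

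A Markov strategy whose actions have means $x_k$ loses $\sum\beta^{2k+1}|x_k+1-\beta|$. This tends to infinity if $\sum|x_k|=\infty$, and otherwise has limit inferior at least $\frac12$.

Now let $\sigma$ be arbitrary and let II toss fair coins. Suppose that I's mean action is nonzero at some history of positive probability. By deviating only there, II gains an amount that has a positive limit as $\rho\to0$. If there is no such history, II gains $\frac12$ in the limit by always playing $-1$. So no strategy has loss tending to zero.

**4. Discount optimality: unbounded second term.** In this section $g=0$ and $0<\gamma<1$.

*The stopped games.* Let $\Gamma^-$ be the game in which II has, in every state, an additional action *stop*. It yields reward zero and leads to an absorbing state with reward zero. On the original states, the discounted value $V^-_\rho$ of $\Gamma^-$ is the unique solution of

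$$(1+\rho)V^-_\rho=\min(0,\mathfrak R_1V^-_\rho). \tag{13}$$

Define $\Gamma^+$ and $V^+_\rho$ by giving this action to I instead.

LEMMA 3. *The limits $c^\pm=\lim\rho^\gamma V^\pm_\rho$ exist and are finite. Moreover $c^-\le\min(0,c)$, and $c^-=c$ if and only if $c\le0$. The symmetric statements hold for $c^+$.*

PROOF. Let $k_\rho=\max(0,\max_sV_\rho(s))$. The monotone contraction $u\mapsto\beta\min(0,\mathfrak R_1u)$ does not decrease $V_\rho-k_\rho$ and does not increase $V_\rho$. Hence

$$V_\rho-k_\rho\le V^-_\rho\le\min(0,V_\rho).$$

The assertions follow from these bounds and (BK) applied to $\Gamma^-$.

*Guaranteeing $c^-$.* The vector $-c^-$ acts as a stock that II must spend in order to profit, and $m$ acts as its price. The next lemma expresses this with enough slack to pay for changes of the price. In it $\delta$ is the exponent in (5) for $\Gamma^-$.

LEMMA 4. *Let $0<\epsilon\le1$. There are constants $C$ and $\eta>0$ and a vector $u$ with $\epsilon\le u+c^-\le2\epsilon$ that have the following property. For all large $m$ there are mixed actions $x_m(s)$, a vector $f_m$ differentiable in $m$, and numbers $a=a(m,s,j)$ such that*

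$$\|f_m\|\le Cm^{1-\delta},\qquad\|\partial f_m/\partial m\|\le Cm^{-\delta},\qquad|a|\le Cm^{-\delta},\qquad a\le u(s)-Pu, \tag{14}$$

$$r+Pf_m-f_m(s)\ge-ma-m^{1-p}u(s)+\eta\,(m|a|+m^{1-p}). \tag{15}$$

*Here $r$ and $P$ are the expected reward and transition law in state $s$ under $x_m(s)$ and any action $j$ of the original game.*

PROOF. Put $k=-c^-\ge0$ and write $V^-_{m^{-p}}=-mk+e_m$ as in (5). By (13) there is a mixed action $\bar x_m(s)$ such that, against every $j$,

$$r+Pe_m-e_m(s)\ge-m(k(s)-Pk)-m^{1-p}(k(s)+Cm^{-\delta}). \tag{16}$$

Let $\phi(y)=y+\epsilon(2-\exp(-y))$. Put $u(s)=\phi(k(s))$ and $d_s=\phi'(k(s))\in[1,2]$. Define

$$x_m(s)=\bar x_{d_sm}(s),\qquad f_m(s)=e_{d_sm}(s).$$

The bounds on $f_m$ follow from (5).

Fix $s$ and $j$. Let $a_0=u(s)-Pu$, and let $q$ be the probability that the next state $s'$ has $k(s')\ne k(s)$. Since $\phi$ is strictly concave and there are finitely many states, there is an $\eta_0>0$, independent of $m,s,j$, with

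$$a_0\ge d_s(k(s)-Pk)+2\eta_0q.$$

Also $|a_0|\le\|u\|q$ and $|Pf_m-Pe_{d_sm}|\le Cm^{1-\delta}q$.

Denote the left side of (15) by $Y$. Applying (16) at $d_sm$ gives, for large $m$,

$$Y\ge-ma_0+\eta_0mq-m^{1-p}(u(s)-\epsilon/2).$$

Thus (15) holds for $a=a_0$ with $\eta=\min(\eta_0/\|u\|,\epsilon/2)$.

Now $|Y|\le C_1m^{1-\delta}$ for some $C_1$, so the last display implies $a_0\ge-Cm^{-\delta}$. Set $a=\min(a_0,2C_1m^{-\delta})$. Then (14) holds. If $a<a_0$, the right side of (15) is at most $-C_1m^{1-\delta}\le Y$, because $\eta\le\frac12$ and $\eta\le u(s)$. This completes the proof.

THEOREM 3. *Suppose $g=0$ and $\gamma>0$. For every $\epsilon>0$ there are a strategy $\sigma$ and a constant $C$ such that*

$$G(w,\sigma)\ge(c^--\epsilon)Z(w)-Cw_1$$

*for every evaluation $w$, convex or not.*

PROOF. Take $\epsilon\le1$ and the objects of Lemma 4. Put $\alpha=\delta/2$, and for $y>0$ let

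$$m(y)=(\alpha y)^{-1/\alpha},\qquad\Theta(y)=m(y)^{1-\alpha}/(1-\alpha).$$

Then $m'=-m^{1+\alpha}$ and $\Theta'=-m$. The strategy starts from a small number $y_1\in(0,\epsilon]$. At stage $t$ it plays $x_{m_t}(s_t)$, where $m_t=m(y_t)$. After seeing $j_t$ it sets

$$a_t=a(m_t,s_t,j_t),\qquad h_t=(p-1)m_t^{-p}u(s_t)-a_t,\qquad y_{t+1}=\min(y_1,y_t-h_t).$$

We first choose $y_1$; the constants in this paragraph do not depend on it. By (14), $|h_t|\le Cm_t^{-2\alpha}\le Cy_t^2$. So for small $y_1$ all the $y_t$ are positive, and $m(y)$ is within a factor 2 of $m_t$ when $|y-y_t|\le|h_t|$. Hence

$$\|f_{m_{t+1}}-f_{m_t}\|+|\Theta(y_t-h_t)-\Theta(y_t)-m_th_t|\le Cm_t^{1-\alpha}|h_t|\le Cm_t^{-\alpha}(m_t|a_t|+m_t^{1-p}). \tag{17}$$

Choose $y_1$ so small that the following three conditions also hold.

(i) The last factor $Cm_t^{-\alpha}$ in (17) is at most $\eta$.

(ii) $\Theta(y)\ge\|f_{m(y)}\|$ for $y\le y_1$.

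(iii) $(1+M^{-p})^p\le1+p(1+\epsilon)M^{-p}$ for $M\ge m_1$.

We now compare $m_t$ with an arbitrary number $M\ge m_1$. The function $m\mapsto-ma_t-m^{1-p}u(s_t)$ is concave and has derivative $h_t$ at $m_t$. Therefore

$$-m_ta_t-m_t^{1-p}u(s_t)\ge-Ma_t-M^{1-p}u(s_t)+(m_t-M)h_t. \tag{18}$$

The function $My+\Theta(y)$ is nondecreasing for $y\ge y_1$. Therefore

$$M(y_{t+1}-y_t)+\Theta(y_{t+1})-\Theta(y_t)\le-Mh_t+\Theta(y_t-h_t)-\Theta(y_t). \tag{19}$$

Fix $\tau$ and the initial state $s$, and put

$$J_t=E[\Theta(y_t)-f_{m_t}(s_t)]\ge0,\qquad K_t=E[u(s_t)+y_t]\ge Eu(s_t)\ge0.$$

Given the past and $j_t$, the expected reward and the law of $s_{t+1}$ are the $r$ and $P$ of Lemma 4. In particular $Ea_t\le E[u(s_t)-u(s_{t+1})]$. Combine (15), (18) and (19). By (i), the slack in (15) covers both errors in (17). Taking expectations gives

$$Er_t\ge J_{t+1}-J_t+MK_{t+1}-(M+M^{1-p})K_t,\qquad M\ge m_1. \tag{20}$$

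The evaluation enters only now. Define $Z_t$ by

$$Z_t^p=(m_1w_1)^p+p(1+\epsilon)\sum_{l\ge t}w_l^p.$$

When $w_t>0$, use (20) with $M=Z_{t+1}/w_t\ge m_1$. By (iii), $w_t(M+M^{1-p})\le Z_t$. So

$$w_tEr_t\ge w_t(J_{t+1}-J_t)+Z_{t+1}K_{t+1}-Z_tK_t.$$

Since $w$ is nonincreasing and $J,K\ge0$, summation yields

$$V(w,\sigma,\tau)(s)\ge-w_1J_1-Z_1K_1.$$

Here $J_1$ does not depend on $w$ or $\tau$. Also $K_1\le-c^-(s)+3\epsilon$ and $Z_1\le(1+\epsilon)Z(w)+m_1w_1$. As $\epsilon$ is arbitrary, the proof is complete.

*No more than $c^-$ can be guaranteed.* Player II cannot really stop the game. We show that he can imitate stopping when the evaluation is spread over many time scales that I does not know.

THEOREM 4. *Suppose $g=0$ and $\gamma>0$. Let $\sigma$ be a strategy, $s$ a state, and $\epsilon>0$. There is a finite positive combination $w$ of discount evaluations, all with rates less than $\epsilon$, such that*

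$$G(w,\sigma)(s)\le(c^-(s)+\epsilon)Z(w).$$

*Hence $\underline c=c^-$ and $\overline c=c^+$. In particular $\underline c\ne\overline c$.*

PROOF. Fix integers $n$ and $L$ with $L^{p-1}\ge n$. Take $v^l$ and $I_l$, $1\le l\le nL$, from Lemma 2. Below, $o(1)$ refers to $\zeta\to0$ with $n$ and $L$ fixed.

For $1\le k\le n$, call the union of the $I_l$ with $(k-1)L<l\le kL$ the $k$th *epoch*, and draw $\xi_k$ uniformly from this range of indices. Let the draws be independent, and put $w=\sum_kv^{\xi_k}$. By (7), $Z(w)=n^\gamma+o(1)$. We construct a strategy of II that depends on $\xi$.

Consider $\Gamma^-$ played during epoch $k$ only, with payoff $\sum_{t\in I_{\xi_k}}v_t^{\xi_k}r_t$ plus the terminal payoff $(n-k)^\gamma c^-$. Here $c^-$ is zero in the absorbing state. By Lemma 1 and (6), applied to $\Gamma^-$, the value of this game is $(n-k+1)^\gamma c^-+o(1)$.

In each epoch let II use an optimal Markov strategy for the corresponding game. In epoch $k$ this strategy depends on $\xi$ only through $\xi_k$. Let $T$ be the first stage at which it selects *stop*. If there is none, put $T=\infty$ and let II play arbitrarily after the last epoch. The bounds for the epochs telescope, and the weights omitted from them have total mass at most $n\zeta$. Hence

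$$E\sum_{t<T}w_tr_t\le n^\gamma c^-(s)+o(1). \tag{21}$$

Suppose $T$ falls in epoch $k$. Instead of stopping, II switches at stage $T$ to an optimal strategy of the original game for the evaluation $(\bar w_T,\bar w_{T+1},\dots)$, where

$$\bar w=E[w\mid\xi_1,\dots,\xi_k]=\sum_{l\le k}v^{\xi_l}+L^{-1}\sum_{l>kL}v^l.$$

Neither the event that $T$ falls in epoch $k$ nor the play on that event depends on $\xi_{k+1},\dots,\xi_n$. So on that event $w$ may be replaced by $\bar w$ when taking expectations.

The terms $v^{\xi_l}$ with $l<k$ have mass $o(1)$ from stage $T$ on. By (7),

$$Z(\bar w_T,\bar w_{T+1},\dots)\le(1+nL^{1-p})^\gamma+o(1)\le2+o(1).$$

Theorem 1 now gives $E\sum_{t\ge T}w_tr_t\le2C+o(1)$, where $C$ depends only on the game. Adding (21), we find that for some value of $\xi$,

$$G(w,\sigma)(s)\le n^\gamma c^-(s)+2C+o(1).$$

Taking $n$ large and then $\zeta$ small proves the first assertion.

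This $w$ is convex and has $w_2/w_1\ge(1+\epsilon)^{-1}$. So $\underline c\le c^-$, and Theorem 3 gives equality. By symmetry $\overline c=c^+$. If the two were equal, both would equal $c$, and Lemma 3 would give $c=0$. This is impossible when $\gamma>0$, which completes the proof.

COROLLARY 3. *Suppose $g=0$ and $\gamma>0$. Then each of the statements below implies the others.*

1°. *$c\le0$.*

2°. *$\underline c=c$.*

3°. *For every $\epsilon>0$, I has a $-\gamma$ discount $\epsilon$-optimal strategy.*

4°. *For every $\epsilon>0$, I has a strategy with $G^N(\sigma)\ge V^N-\epsilon N^\gamma$ for all large $N$.*

PROOF. Lemma 3 and Theorem 4 show that 1° and 2° are equivalent. They imply 3° and 4° by Theorems 1 and 3. Each of 3° and 4° implies 1° by Theorem 1 and Corollary 1.

REMARK. If only pure discount evaluations are admitted in (4), the resulting coefficient lies between $c^-$ and $\min(0,c)$, by Theorem 3 and Corollary 1. We have not determined it when these bounds differ.

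EXAMPLE 2. At each stage each player either waits or shoots. The reward is 1 if exactly one of them shoots, and 0 otherwise. If both shoot, the game is absorbed with reward zero. In the active state (3) becomes $\rho V_\rho(V_\rho+2)=1$. So $\gamma=\frac12$, $c=1$ in that state, and $V^N\sim\sqrt{2N}$. One strategy of II holds the expected total reward below $(1+\epsilon)\sqrt{2N}$ for all large $N$. No strategy of I guarantees even $\epsilon\sqrt N$ for all large $N$.

**5. The case of state-dependent gain.**

*Preliminaries.* We now allow any finite game $\Gamma$. Multiplying (3) by $\rho$ and letting $\rho\to0$ gives $g=\operatorname{val}[Pg]$. Let $X_s$ and $Y_s$ be the polytopes of optimal mixed actions in this matrix game at $s$. Let $\Gamma^*$ be the finite game whose actions are their vertices, whose rewards are $r-g(s)$, and whose transitions are inherited from $\Gamma$. Restrictions of this kind were used by Flesch, Thuijsman and Vrieze [8]. Stars will refer to $\Gamma^*$. Note that $Pg=g(s)$ on $X_s\times Y_s$.

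Call $\Gamma$ *separated* if in each state there are nonempty sets of actions $A_s$ and $B_s$ such that

$$P(s,i,j)g-g(s)\ \begin{cases}=0,&i\in A_s,\ j\in B_s,\\>0,&i\in A_s,\ j\notin B_s,\\<0,&i\notin A_s,\ j\in B_s.\end{cases}$$

Then $A_s$ and $B_s$ are the action sets of $\Gamma^*$.

A game with constant gain is separated. So is a game with additive transitions $P(s,i,j)=P_1(s,i)+P_2(s,j)$: let $A_s$ maximize $P_1g$ and let $B_s$ minimize $P_2g$. This covers Markov decision processes, games of perfect information, and all games in which the transitions from each state are controlled by one player.

*Separated games.*

THEOREM 5. *Suppose $\Gamma$ is separated. Then $\Gamma^*$ has gain zero and has the same $\gamma$, $c$, $\underline c$ and $\overline c$ as $\Gamma$. Theorems 1–4 and Corollaries 1–3 hold for $\Gamma$, each in its range of $\gamma$, once $|w|g$ is subtracted from all payoffs and $c^\pm$ are computed in $\Gamma^*$. The only exception is that, when the gain is not constant, the strategy of Theorem 2 may also use past actions.*

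PROOF. Consider the matrix $r+PV_\rho$ at $s$ for small $\rho$. Its entries on $A_s\times B_s$ are smaller than those on $A_s\times B_s^c$ and larger than those on $A_s^c\times B_s$. Its value is therefore that of the block $A_s\times B_s$. So $V_\rho-g/\rho$ solves (3) for $\Gamma^*$ and equals $V^*_\rho$. This proves the assertions about the gain, $\gamma$ and $c$.

Choose $\eta>0$ so that the strict inequalities in the definition hold with margin $3\eta$. Extend a strategy $\sigma^*$ of $\Gamma^*$ to a strategy $\sigma$ of $\Gamma$ as follows. It agrees with $\sigma^*$ through the first stage $T$ at which $j_T\notin B_{s_T}$, and then switches to a strategy given by (MN) for $\eta$. Restrict a strategy $\tau$ of $\Gamma$ to a strategy $\tau^*$ of $\Gamma^*$ as follows. When $\tau$ first selects an action outside $B_s$, it starts instead a strategy given by (MN) for II in $\Gamma^*$. Neither construction depends on $w$, and the two plays can be coupled before stage $T$.

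Put $W_t=\sum_{l\ge t}w_l$. In $\Gamma$, the conditional expected payoff from stage $T$ on is at least $(g(s_T)+2\eta)W_T-Cw_T$. In $\Gamma^*$ it is at most $\eta W_T+Cw_T$. Before $T$ the rewards differ by $g(s_t)$, and $g(s_{\min(t,T)})$ is a martingale. Hence

$$V(w,\sigma,\tau)-|w|g\ge V^*(w,\sigma^*,\tau^*)-\Delta(w),\qquad\Delta(w)=\sup_t\max(0,Cw_t-\eta W_t). \tag{22}$$

Clearly $\Delta(w)\le Cw_1$. If $w$ is convex, then $W_t\ge nw_t-n^2(w_1-w_2)$ for every $n$. Taking $n\ge C/\eta$ shows that $\Delta(w)=O(w_1-w_2)$.

By (22) and its counterpart with the players exchanged, every strategy in either game has a counterpart in the other whose guarantee, after the shift by $|w|g$, is worse by at most $\Delta(w)$ for all $w$. The values likewise differ by at most $\Delta(w)$. Errors of this size affect none of the stated results, which completes the proof.

*Arbitrary games.* The *loss* of a strategy at rate $\rho$ is the norm of the difference between $V_\rho$ and what the strategy guarantees.

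THEOREM 6. *Let $\Gamma$ be any finite stochastic game with $\gamma>0$. For at least one of the players, every strategy satisfies*

$$\limsup_{\rho\to0+}\ \rho^\gamma\cdot(\text{loss at rate }\rho)\ge\|c\|>0.$$

PROOF. Suppose each player has a strategy violating this inequality, and let $\sigma$ be that of I.

Let II use only mixed actions in the sets $Y_s$, so that $g(s_t)$ is a supermartingale. We claim that $\sigma$ then almost surely uses only mixed actions in the sets $X_s$. Otherwise, by deviating at one history, II could obtain $Eg(s_t)<g(s_1)$ for some $t$. By continuing optimally for the rate $\rho$, he would force $\limsup\rho G_\rho(\sigma)(s_1)<g(s_1)$. This is impossible, since the loss of $\sigma$ is $O(\rho^{-\gamma})$.

Apply this claim to an optimal Markov strategy of II in $\Gamma^*$ for an evaluation $w$. Then $Eg(s_t)=g(s_1)$ for all $t$. The backward induction inequalities for this strategy hold against every mixed action in $X_s$. Therefore

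$$G(w,\sigma)-|w|g\le V^*(w)\quad\text{for every }w. \tag{23}$$

For discount evaluations, (23) and its counterpart for II show that $V^*_\rho=O(\rho^{-\gamma})$. By (BK), Theorem 1 applies to $\Gamma^*$, so $\|V^*(w)\|\le CZ(w)$. The left side of (23) is superadditive and positively homogeneous in $w$. The proof of Corollary 1 thus gives

$$\liminf_{\rho\to0+}\rho^\gamma[G_\rho(\sigma)-g/\rho]\le0.$$

So the limit superior in the theorem is at least $\max_sc(s)$ for I. By symmetry it is at least $-\min_sc(s)$ for II. One of these numbers is $\|c\|$, and this contradiction completes the proof.

Theorems 5 and 6 combine to give the following characterization.

COROLLARY 4. *In a separated game, and in particular in a game with constant gain, each of the statements below implies the others.*

1°. *$V_\rho-g/\rho$ is bounded as $\rho\to0+$.*

2°. *Each player has a strategy whose loss is bounded as $\rho\to0+$.*

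3°. *Each player has a $0$ discount $\epsilon$-optimal strategy for every $\epsilon>0$.*

4°. *$\underline c=\overline c$.*

REMARK. By Theorem 6, 2° implies 1° in every finite game. The converse needs some hypothesis. In the Big Match [4], $V_\rho=g/\rho$ exactly, but $X_s$ contains only the nonabsorbing action. The claim in the proof of Theorem 6 shows that a strategy with bounded loss would never absorb, and against such a strategy II can hold the reward at zero.
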